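# Iterated Singular Loci of Real Algebraic Sets Are as Hard as the First-Order Theory of the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\Phi$ be a first-order formula over the reals, with any number of quantifier alternations, that defines a finite set $A$. We construct in polynomial time an integer $k$ and quadratic equations of a real algebraic set whose $k$-th iterated singular locus is $A\times\{0\}$. We apply this to the optimization method of Wang, Yang and Zhi, which collects candidate optimal values by recursion on singular loci. When vanishing ideals are taken over $\mathbb R$, recognizing a candidate is at least as hard as deciding arbitrary first-order sentences over the reals, even if there are at most two candidates. When they are taken over $\mathbb Q$, it is NEXP-hard. For singular loci in the $C^1$ sense, deciding whether an iterated singular locus is nonempty is polynomial-time equivalent to the first-order theory of the reals. The number of variables is part of the input throughout.

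**Keywords** Polynomial optimization, iterated singular locus, generalized critical value, lower bound.

## 1 Introduction

We study the cost of descending the chain

$$V\supset \operatorname{Sing}(V)\supset \operatorname{Sing}^2(V)\supset\cdots, \tag{1}$$

where $V=\{x\in\mathbb R^n\mid g_1(x)=\cdots=g_s(x)=0\}$.

This chain drives the method of Wang, Yang and Zhi [1] for computing $f^*=\inf_{x\in V}f(x)$. Earlier work on generalized critical values and optimization [2, 3] placed regularity assumptions on $V$. In [1] they are removed by recursion on singular loci. The degree bound obtained there is doubly exponential [1, Theorem 4.6], and [1, Remark 4.7] proposes to lower the cost by using the parametrizations of [4]. Since $f^*$ can be computed in singly exponential time by other means [5, Section 14.2], it is natural to ask whether a better representation could make the recursion singly exponential too.

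Related algorithms for stratifications appear in [6–9]. Grigoriev and Milman [9, Section 6] ask whether the doubly exponential bound for their construction is sharp. For quantifier elimination, Davenport and Heintz [10] proved a doubly exponential lower bound on the size of the output. A bound of that kind leaves open the cost of questions with short answers. For deciding first-order sentences over the reals, such costs were bounded below by Fischer and Rabin [11] and Berman [12], and the problem is NEXP-hard.

The hardness results that we know for geometric properties of a set given by equations are weaker. For instance, connectivity questions are PSPACE-hard [13], and several properties of semi-algebraic sets are complete for fragments with a fixed number of quantifier alternations [14]. Certain continuous games are complete for the full theory [15], the alternation being supplied by the players. We show that the chain (1) simulates unbounded alternation by itself.

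We first fix notation. For a real algebraic set $W$, let $\mathbf I(W)\subset\mathbb R[X]$ be its vanishing ideal, and let $W^{[l]}$ be the union of its irreducible components of dimension $l$. Let $\operatorname{Sing}(W)$ be the set of points of $W$ at which the local ring of $\mathbb R[X]/\mathbf I(W)$ is not regular. It consists of the singular points of the components and the points common to two components. It is algebraic, of smaller dimension than $W$. Put $\operatorname{Reg}(W)=W\setminus\operatorname{Sing}(W)$.

Let $W$ be equidimensional, let $M=\operatorname{Reg}(W)$, and let $\nu(x)$ be the norm of $df(x)$ on $T_xM$. The set $K(f,M)$ of generalized critical values consists of the finite limits of $f(x_l)$ along sequences in $M$ such that

- $(x_l)$ converges and $\nu(x_l)\to0$, or
- $\|x_l\|\to\infty$ and $\|x_l\|\nu(x_l)\to0$.

Let $\mathscr T(V)$ be the smallest family that contains the nonempty sets $V^{[l]}$ and, with each member $W$, the nonempty sets $\operatorname{Sing}(W)^{[l]}$. These are the sets visited by the algorithm $\mathsf{Optimize}$ of [1]. Its *candidate set* is

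$$\mathscr C(f,V)=\bigcup_{\substack{W\in\mathscr T(V)\\ \dim W>0}}K(f,\operatorname{Reg}(W))\ \cup\bigcup_{\substack{W\in\mathscr T(V)\\ \dim W=0}}f(W). \tag{2}$$

By [1], this set is finite and contains $f^*$ whenever $f^*$ is finite.

The theory in [1] is developed over $\mathbb R$, but the subroutines work over $\mathbb Q$. They apply equidimensional decomposition and the Jacobian criterion to $\mathbf I(W)\cap\mathbb Q[X]$. This can change the sets visited, so we write $\mathscr T_{\mathbb Q}$ and $\mathscr C_{\mathbb Q}$ for that variant.

The next two examples show how singular loci express conjunction and negation.

**Example 1.1** Let $A\subset\mathbb R^m$ be finite, with $m\ge1$. The singular locus of $(A\times\mathbb R^m)\cup(\mathbb R^m\times A)$ is $A\times A$.

**Example 1.2** Write $\langle i,j,\dots\rangle$ for the span of the corresponding coordinate axes of $\mathbb R^8$. Put

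$$E_1=\langle1,2,3\rangle,\quad E_2=\langle1,4,5\rangle,\quad E_3=\langle2,6,7\rangle,\quad E_4=\langle1,2,8\rangle.$$

For $V=E_1\cup E_2\cup E_3$ we have $\operatorname{Sing}(V)=\langle1\rangle\cup\langle2\rangle$ and $\operatorname{Sing}^2(V)=\{0\}$. However, $\operatorname{Sing}(V\cup E_4)=\langle1,2\rangle$, so $\operatorname{Sing}^2(V\cup E_4)=\emptyset$. Adding $E_4$ removes the point.

The difficulty is to compose polynomially many such steps. The intermediate sets may be too large to write down, and the singularities created by one step must not disturb the others.

**Main contributions.**

- Every finite set defined by a first-order formula is, up to extra zero coordinates, an iterated singular locus of a set given by quadratic equations. The equations are computed from the formula in polynomial time (Theorem 3.8).
- Deciding whether $1\in\mathscr C(f,V)$ is at least as hard as the first-order theory of the reals. This holds for quadratic $f$ and equations of degree at most three, even when $f^*=0$ and the candidate set is known to be $\{0\}$ or $\{0,1\}$ (Theorem 4.2). For $\mathscr C_{\mathbb Q}$ the problem is NEXP-hard (Theorem 4.3). Thus neither problem has a deterministic singly exponential algorithm unless EXP = NEXP.
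- Nonemptiness of iterated $C^1$ singular loci is polynomial-time equivalent to the first-order theory of the reals (Theorem 5.2).

We borrow several ideas. Our liftings adapt the classical degeneration of a variety to its projection [16, Example III.9.8.3]. We use Lazard's projection [17], whose validity was proved in [18], and midpoints as test points, as in [19]. The result over $\mathbb Q$ uses a theorem of McKenzie and Wagner [20].

**Outline of the paper.** Section 2 collects facts on singular loci and on Lazard's projection. Section 3 contains the construction. Section 4 derives the lower bounds for the optimization algorithm. Section 5 treats semi-algebraic sets and proves the equivalence.

## 2 Preliminaries

We write $\operatorname{cl}(S)$ for the Euclidean closure and $\overline S$ for the Zariski closure. Basic facts on real algebraic sets are in [21]. Formulas are built from $0,1,+,-,\times,=,\le,\wedge,\vee,\neg$ and quantifiers. Polynomial maps given as input are encoded by arithmetic circuits with rational constants. Time is measured on Turing machines, and reductions are many-one.

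Let $\operatorname{Sing}_{C^1}(W)$ be the set of points of $W$ near which $W$ is not a $C^1$ submanifold. We treat four ways of descending at once.

**Definition 2.1** A *rule* is one of the following operations on a real algebraic set $W$ and an integer $e$:

$$\begin{aligned}
\sigma_1(W,e)&=\operatorname{Sing}(W), & \sigma_2(W,e)&=\textstyle\bigcup_l\operatorname{Sing}(W^{[l]}),\\
\sigma_3(W,e)&=\operatorname{Sing}(W^{[e]}), & \sigma_4(W,e)&=\operatorname{Sing}_{C^1}(W).
\end{aligned}$$

The rule $\sigma_2$ is used in [1, Section 5]. The rule $\sigma_3$ follows one branch of $\mathscr T(V)$.

**Proposition 2.2** *Every rule $\sigma$ has the following properties.*

(P1) $\sigma(W,e)\subset\operatorname{Sing}(W)$.

(P2) *A biregular isomorphism between Zariski open sets $U\subset W$ and $U'\subset W'$ maps $U\cap\sigma(W,e)$ onto $U'\cap\sigma(W',e)$.*

(P3) *If $M$ is a nonsingular algebraic set of pure dimension $c$, then $\sigma(W\times M,e+c)=\sigma(W,e)\times M$.*

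(P4) *If $Z$ is a nonsingular irreducible component of $W$ of dimension $e$, then $Z\cap\operatorname{cl}(W^{[e]}\setminus Z)\subset\sigma(W,e)$.*

(P5) *If $W\subset\mathbb C^N=\mathbb R^{2N}$ is complex algebraic, then so is $\sigma(W,e)$. It contains the intersection of any two distinct components of real dimension $e$.*

*Proof* For $\sigma_1,\sigma_2,\sigma_3$, properties (P1) and (P4) follow from the description of $\operatorname{Sing}$ by components. Biregular maps preserve components, their dimensions and local rings, which gives (P2). Components and Zariski tangent spaces of a product are products, which gives (P3).

Now consider $\sigma_4$. Nonsingular points are manifold points, so (P1) holds. A biregular map and its inverse extend smoothly to ambient neighborhoods, so (P2) holds. If $W\times M$ is a $C^1$ manifold near a point, its projection to $M$ is a submersion there. Hence the fiber $W$ is a $C^1$ manifold near that point. The converse is clear, and (P3) follows.

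For (P4), suppose that $W$ is a manifold near $p\in Z$. The other components meet the $e$-manifold $Z$ in sets of smaller dimension. So $W$ has dimension $e$ near $p$, and $Z$ is a neighborhood of $p$ in $W$. Thus $p\notin\operatorname{cl}(W\setminus Z)$.

Finally let $W$ be complex. The nonsingular part of each complex component is a connected dense analytic manifold, so its real and complex components agree. At a nonsingular point in the complex sense, the real and imaginary parts of the equations satisfy the real Jacobian criterion. Conversely, a complex variety is not a $C^1$ manifold near any of its singular points [22, §2]. Hence the complex, real and $C^1$ singular loci coincide. Applying this to $W$ and to the sets $W^{[l]}$ gives (P5). ∎

A *sheet* of dimension $c$ is the image of a polynomial map $\mathbb R^c\to\mathbb R^q$ that has all the coordinates $u_1,\dots,u_c$ among its components. Such an image is a graph, so it is algebraic, irreducible and nonsingular. A proper algebraic subset of a sheet is nowhere dense in it. Therefore (P1) and (P4) give the following.

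**Corollary 2.3** *If $W$ is a finite union of distinct sheets of dimension $c$, then $\sigma(W,c)$ is the set of points lying on at least two of them.*

The *Lazard valuation* of a nonzero real polynomial at a point is the lexicographically least exponent in its Taylor expansion there.

**Theorem 2.4** [18, Proposition 3.4 and Theorem 5.1]

(i) *On a connected set, a product of nonzero polynomials has constant valuation if and only if each factor does.*

(ii) *Let $p\in\mathbb R[x_1,\dots,x_i,y]$ have positive degree in $y$. Suppose that its leading coefficient $\operatorname{lc}(p)$, its discriminant $\operatorname{disc}(p)$ and $p(x,0)$ are nonzero polynomials with constant valuation on a connected analytic submanifold $S\subset\mathbb R^i$. Then finitely many analytic functions $\theta_1<\cdots<\theta_r$ on $S$ cut $S\times\mathbb R$ into graphs and bands, on each of which $yp$ has constant valuation.*

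For a nonzero $P\in\mathbb R[x,y]$, let $p$ be the product of its distinct irreducible factors other than $y$. Define

$$\operatorname{Laz}(P)=\begin{cases}p(x,0)\operatorname{lc}(p)\operatorname{disc}(p)&\text{if }\deg_yp>0,\\ p&\text{otherwise.}\end{cases} \tag{3}$$

This is a nonzero polynomial in $x$.

**Corollary 2.5** *Let $\psi(x_1,\dots,x_n)$ be a Boolean combination of sign conditions on real polynomials. Let $P_n\ne0$ be divisible by those that are nonzero, and put $P_i=\operatorname{Laz}(P_{i+1})$. For any quantifiers $Q_i$, the truth value of $Q_2x_2\cdots Q_nx_n\,\psi$ is constant on each open interval containing no root of $P_1$.*

*Proof* Start with such an interval and apply Theorem 2.4 repeatedly. When $\deg_yp=0$, cut along $y=0$ instead. At each step, every irreducible factor of $P_{i+1}$ divides $yp$. We obtain a cylindrical decomposition over the interval into connected analytic cells on which $P_n$ has constant valuation. By (i), each polynomial of $\psi$ has constant sign on each cell. Cells project onto cells, so the quantifiers can be eliminated one at a time. ∎

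**Definition 2.6** Let $Y\subset\mathbb C^N$ be a hypersurface. Its $(N-1)$-*faces* are its irreducible components. A $(j-1)$-*face* is an irreducible variety of complex dimension $j-1$ contained in two distinct $j$-faces. A *vertex* is a $0$-face.

Faces have three elementary properties.

(F1) A face of $Y$ is a face of every hypersurface containing $Y$.

(F2) If $Z$ is a face of $Y$, then $Z\times\mathbb C$ is a face of $Y\times\mathbb C$.

(F3) If $Z$ is a face of $Y$ and $h$ is a polynomial, then the graph of $h|_Z$ is a face of $(Y\times\mathbb C)\cup\{v=h\}$.

Each follows by descending induction on the dimension of the face. To start the induction for (F3), note that the graph over a component $Z$ lies in the two components $Z\times\mathbb C$ and $\{v=h\}$.

## 3 Main Results

Fix a rule $\sigma$. None of the equations constructed below depends on this choice.

**Definition 3.1** A *presentation* is a finite set $G\subset\mathbb Q[X_1,\dots,X_n]$ of polynomials of degree at most two, together with integers $e_0>e_1>\cdots>e_k=0$. Its *stages* are

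$$W_0=\boldsymbol V_{\mathbb R}(G),\qquad W_{j+1}=\sigma(W_j,e_j)\quad(0\le j<k).$$

It *presents* a finite set $A\subset\mathbb R^m$ if all stages are algebraic and $W_k=A\times\{0\}$.

For example, $G=\{X_1,\dots,X_n\}$ with $k=0$ presents the origin of $\mathbb R^m$ for $0\le m\le n$. We first show how to operate on presented sets. We then encode Lazard's projection by faces, and finally evaluate formulas.

### 3.1 Operations on Presented Sets

**Lemma 3.2** *Given $e_0>\cdots>e_k=0$, there are algebraic sets $T_0\supset\cdots\supset T_k=\{0\}$ such that, for $j<k$, the set $T_j$ is the union of two distinct sheets of dimension $e_j$ with intersection $T_{j+1}$. The sheets are parametrized over $\mathbb Q$. The set $T_0$ has $O(e_0+1)$ explicit equations of degree at most two in $O(e_0+1)$ variables.*

*Proof* Put $F_k=v_0$ and

$$F_j=v_{e_j}\Big(v_{e_j}-F_{j+1}^2-\sum_{e_{j+1}<i<e_j}v_i^2\Big).$$

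Define $T_j\subset\mathbb R^{e_0+1}$ by $F_j=0$ and $v_i=0$ for $i>e_j$. The two factors of $F_j$ give the two sheets, and these meet in $T_{j+1}$.

The displayed formula gives a circuit for $F_0$ of size $O(e_0+1)$ without constants. Adjoin one coordinate and one equation for each gate. This embedding sends sheets to sheets and the origin to the origin. ∎

The next lemma is the main step. It turns the points of a presented set into sheets, using only one copy of the old equations.

**Lemma 3.3** *Suppose that $(G;e_0,\dots,e_k)$ presents $A\subset\mathbb R^m$. Let $0\le c<q$. Let $\phi_1,\dots,\phi_r:\mathbb R^m\times\mathbb R^c\to\mathbb R^q$ be polynomial maps in $(a,u)$, each having $u_1,\dots,u_c$ among its components. Let $\ell$ bound $q$, $r$ and the total size of their circuits.*

*One can construct a set $G'$ of polynomials of degree at most two such that the sets*

$$W'_0=\boldsymbol V_{\mathbb R}(G'),\qquad W'_{j+1}=\sigma(W'_j,e_j+q+1)\quad(0\le j\le k)$$

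*are algebraic and*

$$W'_{k+1}=\Big(\bigcup_{a\in A}\bigcup_{i=1}^r\phi_i(a,\mathbb R^c)\Big)\times\{0\}. \tag{4}$$

*The construction homogenizes $G$ and adds $O(\ell+e_0)$ variables and equations.*

*Proof* Let $B\subset\mathbb R^r$ be the set of standard basis vectors, defined by $b_i^2=b_i$ and $\sum b_i=1$. With $\mathbb S^{q-c}$ the unit sphere, put

$$M=\mathbb R^c\times B\times\mathbb S^{q-c}.$$

This set is nonsingular of pure dimension $q$. Let $\gamma(x,u,b)$ list the values of the gates in a circuit for $\phi=\sum_ib_i\phi_i(x_1,\dots,x_m,u)$. Put

$$\iota(x,u,b,s)=(x,u,b,\gamma(x,u,b),s),\qquad U_j=\iota(W_j\times M).$$

The set $U_0$ is defined by a set $H$ of polynomials of degree at most two. Also $\phi=\pi\circ\iota$, where the linear map $\pi$ selects coordinates. Define

$$C=\{(w,z,t,\rho)\mid \tilde h(z,t)=0\ (h\in H),\ \ tw=\pi(z),\ \ \|z\|^2=t\rho\},$$

where $\tilde h(z,t)=t^2h(z/t)$ is a quadratic form.

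If $t=0$, the last equation forces $z=0$, and then all the equations hold. So $C\cap\{t=0\}$ is the linear space $L=\{z=0,\ t=0\}$, of dimension $q+1$. The map

$$\theta(y,t)=(\pi(y),\ ty,\ t,\ t\|y\|^2)$$

is a biregular isomorphism from $U_0\times\mathbb R^*$ onto $C\setminus L$. Put $C_j=\theta(U_j\times\mathbb R^*)$. It is Zariski closed in $C\setminus L$, so $C_j\cup L$ is algebraic.

Take the sets $T_j$ of Lemma 3.2, with coordinates $v$. Let $G'$ consist of the equations of $C\times T_0$ and the equations $tv=0$. We claim that

$$W'_j=(C_j\times\{0\})\cup(L\times T_j)\qquad(0\le j\le k). \tag{5}$$

This holds for $j=0$. Assume it for some $j<k$.

On the open set $t\ne0$, properties (P2) and (P3) show that $W'_{j+1}$ equals $C_{j+1}\times\{0\}$.

On the open set $v\ne0$, the set $W'_j$ agrees with $L\times T_j$. There (P1) gives $W'_{j+1}\subset L\times T_{j+1}$. The points of $W'_j$ in neither open set form $L\times\{0\}$, which also lies in $L\times T_{j+1}$.

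Conversely, $L\times T_j$ is the union of two sheets of dimension $e_j+q+1$. Since $e_j>0$, neither is contained in $\{v=0\}$. Both are therefore irreducible components of $W'_j$. By (P4), their intersection $L\times T_{j+1}$ lies in $W'_{j+1}$. This proves (5).

Omitting $v=0$, we now have $W'_k=C_k\cup L$. The set $C_k\cong A\times M\times\mathbb R^*$ is nonsingular of pure dimension $q+1$. So $W'_k$ is equidimensional and has $L$ as a component. By (P1) and (P4),

$$L\cap\operatorname{cl}(C_k)\ \subset\ W'_{k+1}\ \subset\ L\cap\overline{C_k}. \tag{6}$$

Consider the piece of $C_k$ belonging to a fixed $a\in A$ and the $i$-th element of $B$. Letting $t\to0$ shows that its Euclidean closure contains $\phi_i(a,\mathbb R^c)\times\{0\}$.

On the same piece, $w$ lies in the sheet $\phi_i(a,\mathbb R^c)$, the vector $u$ consists of coordinates of $w$, and $\|s\|=1$. Hence $\|y\|^2=R(w)$ for a real polynomial $R$. The conditions $w\in\phi_i(a,\mathbb R^c)$ and $\rho=tR(w)$ persist on the Zariski closure of the piece, and they give $\rho=0$ on $L$. Both ends of (6) thus equal the right side of (4). ∎

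**Proposition 3.4** *From a presentation of $A\subset\mathbb R^m$, at most two applications of Lemma 3.3 give a presentation of each of the following sets:*

(a) *$\phi_1(A)\cup\cdots\cup\phi_r(A)$, for given polynomial maps $\phi_i:\mathbb R^m\to\mathbb R^q$ with $q\ge1$;*

(b) *$A\times A$, if $m\ge1$;*

(c) *$\alpha(A)\setminus\beta(A)$, for given polynomial maps $\alpha,\beta$ with the same target;*

(d) *$\{a\in A\mid h(a)\ge0\}$, for a given polynomial $h$;*

(e) *some finite subset of $A\times\mathbb C^N$ containing every $(a,y)$ such that $a\in A$ and $y$ is a vertex of $Y_a=\{y\in\mathbb C^N\mid F(a,y)=0\}$. Here $F$ is a given polynomial with $F(a,\cdot)\not\equiv0$ for all $a\in A$.*

*Proof* In each case we apply Lemma 3.3 and append a tail to the sequence $(e_j+q+1)_{0\le j\le k}$. By (P2), a finite disjoint union of algebraic sets may be treated one piece at a time.

(a) Take $c=0$ and the tail $(0)$.

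(b) Use the maps $(a,u)$ and $(u,a)$ with $u\in\mathbb R^m$, and the tail $(m,0)$. Apply Corollary 2.3.

(c) Use the sheets $\{\alpha(a)\}\times E_i$ for $i=1,2,3$ and $\{\beta(a)\}\times E_4$, with $E_i$ as in Example 1.2. Take the tail $(3,1,0)$. By Corollary 2.3, the first step leaves $\langle1\rangle\cup\langle2\rangle$ over $\alpha(A)\setminus\beta(A)$, the plane $\langle1,2\rangle$ over $\alpha(A)\cap\beta(A)$, and nothing elsewhere. The second step replaces each pair of lines by its origin and removes the planes.

(d) Use the maps $(a,u,0)$ and $(a,u,u^2-h(a))$ with $u\in\mathbb R$, and the tail $(1,0)$. This presents $\{(a,u)\mid a\in A,\ u^2=h(a)\}$. Project by (a).

(e) Use the maps $(a,y,0)$ and $(a,y,F(a,y))$ with $y\in\mathbb C^N=\mathbb R^{2N}$. Take the tail $(2N,2N-2,\dots,2,0)$. By Corollary 2.3, the first step leaves $Y^{(N-1)}=Y_a$ over each $a$. The later steps give $Y^{(j-1)}=\sigma(Y^{(j)},2j)$.

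By (P1) and (P5), $Y^{(j)}$ is complex algebraic of complex dimension at most $j$. If it contains all $j$-faces of $Y_a$, then these are among its components. By (P5), $Y^{(j-1)}$ then contains all $(j-1)$-faces. Hence $Y^{(0)}$ is finite and contains all vertices. ∎

Suppose that we start from the origin and perform $\tau$ of these operations. Let $\ell$ bound the circuit sizes and the ambient dimensions of the presented sets. Each operation raises $e_0$ by $O(\ell)$ and adds $O(\ell+e_0)$ variables and equations. At the end, therefore,

$$e_0=O(\tau\ell),\qquad n+|G|=O(\tau^2\ell). \tag{7}$$

The coefficients are bounded integers or, up to sign, constants of the circuits. So the presentation is computed in time polynomial in $\tau$, $\ell$ and the bit size of these constants.

### 3.2 Lazard's Projection by Faces

Dimensions in this subsection are complex. A *system* is a finite list of polynomials in $\mathbb Q[a,y]$, of degree at most two in each of the blocks $a$ and $y$. We require that none of them vanish identically in $y$ for any $a\in\mathbb R^m$. Their product defines a hypersurface $Y_a\subset\mathbb C^N$ for every $a$. We say that $Y_a$ *exhibits* an irreducible variety $Z\subset\mathbb C^i$ if $Z\times\{0\}$ is a face of $Y_a$.

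**Lemma 3.5** *Let a system be given, with integers $i\le N$ and $c\in\{0,1\}$. Let $(h_l,\lambda_l)$, $1\le l\le r$, be pairs consisting of a polynomial of degree at most two on $\mathbb C^{i+c}$, possibly zero, and a linear map $\mathbb C^{i+c}\to\mathbb C^q$, all defined over $\mathbb Q$.*

*By homogenizing the system and adding $O(rq)$ variables and polynomials, one obtains a system whose hypersurfaces $Y'_a$ have the following property. If $Y_a$ exhibits $Z\subset\mathbb C^i$, if $B$ is a component of $(Z\times\mathbb C^c)\cap\{h_l=0\}$, and if $\dim\overline{\lambda_l(B)}=\dim B$, then $Y'_a$ exhibits $\overline{\lambda_l(B)}$.*

*Proof* Adjoin $c$ free variables, another variable $v$, and the polynomials $v$ and $v-h_l$. By (F1)–(F3), the graphs of $0$ and of $h_l$ over $Z\times\{0\}\times\mathbb C^c$ are faces. If they coincide, then $B=Z\times\mathbb C^c$. Otherwise $B$ has codimension one in $Z\times\mathbb C^c$, and its copy lies in both graphs. In either case, the copy $B'$ of $B$ obtained by inserting zero coordinates is a face.

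Write $y$ for all the present coordinates, and regard $\lambda_l$ as a function of $y$. Adjoin variables $w\in\mathbb C^q$ and $t,s\in\mathbb C$. Adjoin the polynomials $s$, $s-t$ and all entries of the vectors $w-\lambda_l(y)$. By (F1)–(F3), the sets

$$\{(\lambda_l(y),y,t,\epsilon t)\mid y\in B',\ t\in\mathbb C\},\qquad\epsilon=0,1,$$

are faces.

Now substitute $y=z/t$. Multiply the old polynomials by $t^2$ and the entries of $w-\lambda_l(z/t)$ by $t$. This defines the new system. The substitution is an automorphism of $\{t\ne0\}$. By descending induction, it takes each face not contained in $\{t=0\}$ to a face, after closure. Hence the closures of

$$\{(\lambda_l(y),ty,t,\epsilon t)\mid y\in B',\ t\ne0\},\qquad\epsilon=0,1,$$

are two distinct faces of $Y'_a$, of dimension $\dim B+1$. Both contain $\overline{\lambda_l(B)}\times\{0\}$, which is therefore a face. ∎

**Lemma 3.6** *Let $i\ge1$. Two applications of Lemma 3.5, with data depending only on $i$, give hypersurfaces $Y''_a$ with the following property. For every nonzero $P\in\mathbb R[x_1,\dots,x_i,y]$, if $Y_a$ exhibits all components of $\{P=0\}\subset\mathbb C^{i+1}$, then $Y''_a$ exhibits all components of $\{\operatorname{Laz}(P)=0\}\subset\mathbb C^i$.*

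*Proof* In the first application, take $c=1$ with the new variable $u$, and use the four pairs

$$\big(0,(x,y,u)\big),\quad\big(0,(x,u,y)\big),\quad\big(u,(x,y,0)\big),\quad\big(yu-1,(x,u,0)\big).$$

Call the resulting hypersurfaces $Y'_a$. In the second, take $c=0$ and the single pair $(y-u,\ x)$ on $\mathbb C^{i+2}$.

Let $p$ be as in (3), and put $p^{\rm rev}=y^{\deg_yp}p(x,1/y)$. Neither polynomial is divisible by $y$, so $y\mapsto1/y$ matches the components of their zero sets. Thus $Y'_a$ exhibits all components of the following four subsets of $\mathbb C^{i+2}$:

$$\{p(x,y)=0\},\quad\{p(x,u)=0\},\quad\{p(x,y)=u=0\},\quad\{p^{\rm rev}(x,y)=u=0\}. \tag{8}$$

Let $D$ be a component of $\{\operatorname{Laz}(P)=0\}$. It has dimension $i-1$. It suffices to find irreducible varieties $B\subset Z$ such that:

- $Y'_a$ exhibits $Z$, $\dim Z=i$, and $Z\not\subset\{y=u\}$;
- $B\subset\{y=u\}$, $\dim B=i-1$, and $B$ projects to a dense subset of $D$.

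Indeed, $B$ is then a component of $Z\cap\{y=u\}$, and the second application exhibits $D$.

Case I: $p(x,0)$ vanishes on $D$. Take $B=D\times\{(0,0)\}$, and let $Z$ be a component of the third set in (8) that contains $B$. Since $y\nmid p$, we have $Z\not\subset\{y=u\}$. This includes the case $\deg_yp=0$.

Case II: $\operatorname{lc}(p)=p^{\rm rev}(x,0)$ vanishes on $D$. Use the fourth set in (8) in the same way.

Case III: $\operatorname{disc}(p)$ vanishes on $D$, and $\operatorname{lc}(p)$ does not vanish identically there. Over a general point of $D$, the polynomial $p(x,\cdot)$ has finitely many roots, one of which is multiple. So there is an irreducible variety

$$B\subset\{(x,y,y)\mid x\in D,\ p=\partial_yp=0\}$$

of dimension $i-1$ that dominates $D$. The polynomial

$$\Delta(x,y,u)=\frac{p(x,u)-p(x,y)}{u-y}$$

equals $\partial_yp$ when $u=y$. Let $Z$ be a component of $\{p(x,y)=\Delta=0\}$ containing $B$. Then $\dim Z\ge i$.

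Both $p(x,y)$ and $p(x,u)$ vanish on $Z$, while $\operatorname{lc}(p)$ does not vanish identically on $Z$. Hence the projection $Z\to\mathbb C^i$ is generically finite onto its image. It follows that $\dim Z=i$ and that the projection is dominant. Since $\operatorname{disc}(p)\ne0$, we get $Z\not\subset\{y=u\}$.

Finally, $Z$ lies in a component of each of the first two sets in (8). If these components were equal, they would be invariant under translations in both $y$ and $u$, and $Z$ could not dominate $\mathbb C^i$. So they are distinct, and $Y'_a$ exhibits $Z$ by Definition 2.6. ∎

**Proposition 3.7** *Let $\Psi(a,x_1)=Q_2x_2\cdots Q_nx_n\,\psi(a,x)$, where $\psi$ is quantifier-free with polynomials of degree at most two. In polynomial time one can construct a system such that, for every $a\in\mathbb R^m$, the set*

$$R_a=\{\xi\in\mathbb R\mid(\xi,0,\dots,0)\text{ is a vertex of }Y_a\}$$

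*contains $0$, and $\Psi(a,\cdot)$ has constant truth value on each open interval disjoint from $R_a$.*

*Proof* Let $h_1,\dots,h_s$ be the polynomials of $\psi$, and put $h_0=x_1$. Start with the system $v,v-h_0,\dots,v-h_s$ in the variables $(x,v)$. For fixed $a$, let $P_n$ be the product of those $h_j(a,\cdot)$ that are nonzero. The system exhibits every component of $\{P_n=0\}$, since each lies in two distinct graphs.

Apply Lemma 3.6 for $i=n-1,\dots,1$. This adds $O(n^2)$ variables and polynomials and does not depend on $a$. The resulting hypersurface exhibits every root of the polynomial $P_1$ of Corollary 2.5. By (3), $x_1$ divides every $P_i$, so $0$ is such a root. Corollary 2.5 completes the proof. ∎

### 3.3 Application to First-Order Formulas

**Theorem 3.8** *There is a polynomial-time algorithm that maps each first-order formula $\Phi(x_1,\dots,x_m)$, $m\ge1$, to a presentation $(G;e_0,\dots,e_k)$ with the following property. If $\Phi$ defines a finite set $A\subset\mathbb R^m$, then $A$ is presented under each of the four rules. In particular, $V=\boldsymbol V_{\mathbb R}(G)$ satisfies*

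$$\operatorname{Sing}^k(V)=\operatorname{Sing}^k_{C^1}(V)=A\times\{0\}.$$

*Proof* Put $\Phi$ in prenex form and name its subterms by innermost existential variables. We may then assume that

$$\Phi=Q_{m+1}x_{m+1}\cdots Q_nx_n\,\psi(x),$$

where $\psi$ is a Boolean combination of conditions $h_1\ge0,\dots,h_s\ge0$ of degree at most two. Set $Q_1=\cdots=Q_m=\exists$ and

$$\Phi_i(x_1,\dots,x_i)=Q_{i+1}x_{i+1}\cdots Q_nx_n\,\psi.$$

The letters (a)–(e) below refer to Proposition 3.4.

*Step 1: Test points.* We present finite sets $\Omega_i\subset\mathbb R^i$, starting with the one-point set $\Omega_0$. Given $\Omega_{i-1}$, take the system of Proposition 3.7 for $\Phi_i$, with parameters $a=(x_1,\dots,x_{i-1})$. Apply (e) to the product of its polynomials, and then apply (a) to the map $(a,y)\mapsto(a,\operatorname{Re}y_1)$. We get a finite set $R\subset\Omega_{i-1}\times\mathbb R$ whose fiber $R(a)$ contains $R_a$, and hence is nonempty.

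Form $R\times R$ by (b). Use (d) with $-\|a-a'\|^2$ to keep the tuples $(a,\xi,a',\xi')$ with $a=a'$. Let $\Omega_i$ be the union of their images under the three maps

$$(a,\xi,a',\xi')\mapsto\big(a,\tfrac12(\xi+\xi')+\epsilon\big),\qquad\epsilon=-1,0,1.$$

The fiber of $\Omega_i$ over $a\in\Omega_{i-1}$ contains $R(a)$ and meets every component of $\mathbb R\setminus R(a)$. By Proposition 3.7, it has two properties:

(i) Every truth value taken by $\Phi_i(a,\cdot)$ on $\mathbb R$ is taken on this fiber.

(ii) If $\Phi_i(a,\cdot)$ defines a finite set, then that set lies in this fiber.

Since $A$ is finite, (ii) applies for every $i\le m$. Induction on $i$ gives $A\subset\Omega_m$.

*Step 2: Truth values.* For a finite set $S\subset\mathbb R^l\times\{0,1\}$, put

$$\begin{aligned}
\operatorname{Max}(S)&=S\setminus\{(x,\epsilon-1)\mid(x,\epsilon)\in S\},\\
\operatorname{Min}(S)&=S\setminus\{(x,\epsilon+1)\mid(x,\epsilon)\in S\}.
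\end{aligned}$$

These operations keep the largest, respectively smallest, label over each $x$. Both are instances of (c).

Given a presented set $S$ and a polynomial $h$, form $S\times\{0,1\}$ by (a). Keep the points with $(2\epsilon-1)h(x)\ge0$ by (d), and apply $\operatorname{Max}$. This appends to each $x\in S$ the truth value of $h(x)\ge0$.

Let $\Gamma_i\subset\Omega_i\times\{0,1\}$ be the graph of the truth value of $\Phi_i$ on $\Omega_i$. To present $\Gamma_n$, append the truth values of the $s$ conditions to $\Omega_n$, and then evaluate $\psi$ by an arithmetic circuit using (a).

*Step 3: Quantifiers.* For $i=n,\dots,m+1$, delete the coordinate $x_i$ from $\Gamma_i$ by (a). Apply $\operatorname{Max}$ if $Q_i=\exists$, and $\operatorname{Min}$ if $Q_i=\forall$. By (i), the result is $\Gamma_{i-1}$.

Finally, keep the points of $\Gamma_m$ with label $1$ and delete the label. This presents $A\cap\Omega_m=A$. The sets $\Omega_i$ may depend on the rule, but this last set does not.

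We used $O(n+s)$ operations. Their circuits and the ambient dimensions of the presented sets are polynomial in the length of $\Phi$, independently of the size of the current presentation. The time bound follows from (7). ∎

## 4 Lower Bounds for the Algorithm

A presentation under $\sigma_3$ controls one branch of the recursion, whereas $\mathsf{Optimize}$ visits all branches. The next lemma prevents the other branches from producing new candidates.

**Lemma 4.1** *Suppose that $(G;e_0,\dots,e_k)$, in $n\ge2$ variables, presents $A\subset\mathbb R$ under $\sigma_3$. Let $W_j$ be its stages and let $T_j$ be as in Lemma 3.2. In coordinates $(x,y,v)$, put*

$$V=(W_0\times\mathbb R^n\times\{0\})\cup(\mathbb R^n\times\{0\}\times T_0),\qquad f=(x_1+y_1)^2.$$

*Then $V$ has explicit equations of degree at most three, $f^*=0$, and*

$$\mathscr C(f,V)=\{0\}\cup\{a^2\mid a\in A\}.$$

*The union of the zero-dimensional members of $\mathscr T(V)$ is $A\times\{0\}$. If rational points are Zariski dense in every $W_j$, the same statements hold for $\mathscr C_{\mathbb Q}$ and $\mathscr T_{\mathbb Q}$.*

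*Proof* The set $V$ is defined by the equations of $T_0$, together with $y_iv=0$ and $y_ig(x)=0$ for all $i$ and all $g\in G$. It contains the origin, so $f^*=0$. Put

$$\begin{aligned}
S_j&=(W_j\times\mathbb R^n\times\{0\})\cup(\mathbb R^n\times\{0\}\times T_j),\\
N_j&=(W_j^{[e_j]}\times\mathbb R^n\times\{0\})\cup(\mathbb R^n\times\{0\}\times T_j).
\end{aligned}$$

No component of either term of $S_j$ lies in the other term. Hence $N_j=S_j^{[e_j+n]}$, and every other equidimensional part of $S_j$ has the form $W\times\mathbb R^n\times\{0\}$. All descendants of such a part have the same form.

The two terms of $N_j$ meet in $W_j^{[e_j]}\times\{0\}\times\{0\}$. For $j<k$, this lies in $\mathbb R^n\times\{0\}\times T_{j+1}$. Therefore

$$\operatorname{Sing}(N_j)=S_{j+1}\quad(j<k),\qquad\operatorname{Sing}(N_k)=A\times\{0\}.$$

Since $V=S_0$, this describes all of $\mathscr T(V)$ and proves the claim about zero-dimensional members.

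Every component of a positive-dimensional member is invariant under translation in $x_1$ or in $y_1$. At each of its nonsingular points we thus have

$$\nu\ge2|x_1+y_1|=2\sqrt f.$$

Every generalized critical value is a limit along a sequence with $\nu\to0$, so it must be $0$. The value $0$ does occur, at any point $(x,0,0)\in\operatorname{Reg}(N_k)$ with $x_1=0$ and $x\notin W_k$. This gives the formula for $\mathscr C(f,V)$.

Under the last hypothesis, rational points are Zariski dense in every component of every $S_j$. The vanishing ideal of such a component is generated over $\mathbb Q$, as one sees by expanding coefficients in a $\mathbb Q$-basis of $\mathbb R$. So the computation over $\mathbb Q$ gives the same parts of $S_j$ and the same singular loci of the $N_j$. On the other branches, the ideals have generators not involving $y$. All descendants there again have the form $W\times\mathbb R^n\times\{0\}$, and the same argument applies. ∎

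**Theorem 4.2** *From a first-order sentence $\varphi$ over the reals, one can compute in polynomial time a quadratic polynomial $f$ and equations of degree at most three for a real algebraic set $V$, such that $f^*=0$ and*

$$\mathscr C(f,V)=\begin{cases}\{0,1\}&\text{if }\varphi\text{ is true},\\ \{0\}&\text{if }\varphi\text{ is false}.\end{cases}$$

*Moreover, $\mathscr T(V)$ has a zero-dimensional member if and only if $\varphi$ is true.*

*Proof* Apply Theorem 3.8 to the formula $(x=1)\wedge\varphi$, and then apply Lemma 4.1. ∎

The proof of Theorem 3.8 separates real algebraic numbers from their conjugates, so it does not carry over to $\mathscr C_{\mathbb Q}$. For that variant we use only operations (a)–(c).

An *integer circuit* has inputs that are singletons of natural numbers, and binary gates $\cup,\cap,+,\times$. The gates $+$ and $\times$ form the sets of all sums and all products. Deciding whether a given number belongs to the output set is NEXP-complete [20].

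**Theorem 4.3** *Deciding whether $1\in\mathscr C_{\mathbb Q}(f,V)$ is NEXP-hard. This holds for quadratic $f$ and equations of degree at most three, under the promise that $f^*=0$ and that $\mathscr C_{\mathbb Q}(f,V)=\mathscr C(f,V)$ is $\{0\}$ or $\{0,1\}$. Deciding whether $\mathscr T_{\mathbb Q}(V)$ has a zero-dimensional member is also NEXP-hard.*

*Proof* Take an integer circuit and a number $b$. Intersect the output with $\{b\}$, and replace each intersection by two set differences. Let $I_1,\dots,I_g$ be the sets at the gates, in order of evaluation. We must decide whether $I_g\ne\emptyset$.

Let $\delta_j$ be the interpolation polynomial that equals $1$ at $j$ and $0$ at the other points of $\{0,\dots,g\}$. We present successively the sets

$$A_i=\{(0,0)\}\cup\bigcup_{1\le j\le i}(\{j\}\times I_j)\subset\mathbb Z^2,$$

with coordinates $(s,x)$. The set $A_i$ is obtained from $A_{i-1}$ as follows.

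- If $I_i=\{c\}$, apply (a) to the identity and the constant map $(i,c)$.
- If $I_i=I_j\cup I_l$, apply (a) to the identity, $\delta_j(s)\cdot(i,x)$ and $\delta_l(s)\cdot(i,x)$.
- If $I_i=I_j\circ I_l$ with $\circ\in\{+,\times\}$, apply (b). Then apply (a) to the maps sending $(s,x,s',x')$ to $(s,x)$ and to $\delta_j(s)\delta_l(s')\cdot(i,x\circ x')$.
- If $I_i=I_j\setminus I_l$, first adjoin $\{i\}\times I_j$ as for a union. Then apply (c), with $\alpha$ the identity and $\beta(s,x)=((i+1)\delta_l(s)-1,\,x)$.

A last use of (c), with $\alpha=\delta_g(s)$ and $\beta=0$, presents $\{1\}$ if $I_g\ne\emptyset$ and $\emptyset$ otherwise. By (7), the construction takes polynomial time.

Rational points are Zariski dense in all stages. Indeed, they are dense in spheres and in the sets $T_j$, and the maps $\iota$ and $\theta$ are defined over $\mathbb Q$. So density passes from $W_j$ to $W'_j$ by (5). The stages added by the tails in (a)–(c) are finite unions of rational affine subspaces. Lemma 4.1 now proves the theorem. ∎

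**Corollary 4.4** *Consider the problem of deciding whether $1\in\mathscr C(f,V)$, or whether $1\in\mathscr C_{\mathbb Q}(f,V)$, on inputs of bit length $\ell$ with at most two candidates.*

(i) *There is an $\varepsilon>0$ such that no deterministic or nondeterministic algorithm solves it in time $O(2^{\ell^\varepsilon})$.*

(ii) *No deterministic algorithm solves it in time $2^{\ell^{O(1)}}$, unless* EXP = NEXP.

*Proof* Both problems are NEXP-hard by Theorem 4.3, which gives (ii). By the nondeterministic time hierarchy theorem [23], some language in NEXP is not accepted in nondeterministic time $O(2^N)$ on inputs of length $N$. If its reduction takes time $O(N^c)$, then any $\varepsilon<1/c$ satisfies (i). ∎

The construction also bears on the degree bound of [1].

**Example 4.5** Start with $I_0=\{0,1\}$ and $J_0=\{2\}$, and put $I_{j+1}=I_j+J_j\times I_j$ and $J_{j+1}=J_j\times J_j$, using the integer circuit operations. Then $I_r=\{0,1,\dots,2^{2^r}-1\}$.

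Present this set as in Theorem 4.3, replacing the last step by the image under $\delta_g(s)x$. Lemma 4.1 gives an input of size $r^{O(1)}$ for which $f$ takes $2^{2^r}$ values on one zero-dimensional member of $\mathscr T_{\mathbb Q}(V)$. A nonzero polynomial vanishing at these values has degree at least $2^{2^r}$. Hence the bound of [1, Theorem 4.6] cannot be made singly exponential in the number of variables.

**Remark 4.6** Unlike Example 4.5, Corollary 4.4 concerns a one-bit answer. It therefore applies whatever representation is used for the intermediate sets, including Gröbner bases, rational parametrizations and straight-line programs. It gives no lower bound for computing $f^*$, or for computing some other finite set containing $f^*$. It shows that, unless EXP = NEXP, a deterministic singly exponential method must avoid determining the candidate set (2).

## 5 Extensions to Semi-Algebraic Sets

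For $S=\{x\mid g_1(x)\ge0,\dots,g_s(x)\ge0\}$, the method of [1, Section 5] starts from the sets $V_0^\lambda=\{x\mid g_i(x)=0,\ i\in\lambda\}$. It then forms $V^\lambda_{i+1}=\bigcup_l\operatorname{Sing}((V_i^\lambda)^{[l]})$.

**Corollary 5.1** *The first-order theory of the reals reduces in polynomial time to deciding whether $V_k^\lambda\ne\emptyset$, with $k$ part of the input. This holds even when $S$ is given by one inequality of degree at most four.*

*Proof* Given a sentence $\varphi$, apply Theorem 3.8 with the rule $\sigma_2$ to $(x=0)\wedge\varphi$. Take $g_1=-\sum_{g\in G}g^2$ and $\lambda=\{1\}$. ∎

The operator $\operatorname{Sing}_{C^1}$ makes sense for every semi-algebraic set. For this operator the lower bound is exact.

**Theorem 5.2** *The following problems are polynomial-time equivalent:*

(i) *Given a first-order sentence, decide whether it is true over $\mathbb R$.*

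(ii) *Given $k$ and equations of degree at most two defining $V\subset\mathbb R^n$, decide whether $\operatorname{Sing}^k_{C^1}(V)\ne\emptyset$.*

(iii) *Given $k$ and a first-order formula defining $S\subset\mathbb R^n$, decide whether $\operatorname{Sing}^k_{C^1}(S)\ne\emptyset$.*

*Proof* Theorem 3.8, applied to $(x=0)\wedge\varphi$, reduces (i) to (ii). Problem (ii) is a special case of (iii). It remains to reduce (iii) to (i).

Put $S_j=\operatorname{Sing}^j_{C^1}(S)$. The top-dimensional strata of a stratification are open, so the dimension drops at each step. We may therefore assume that $k\le n$.

The set $S_j$ is a $C^1$ submanifold near $x\in S_j$ if and only if there are an orthogonal projection matrix $\Pi$ and numbers $r,r'>0$ such that:

- for every $u\in\operatorname{im}\Pi$ with $\|u\|<r$, exactly one $w\in\ker\Pi$ satisfies $\|w\|<r'$ and $x+u+w\in S_j$;
- the resulting map $u\mapsto w$ is continuously differentiable.

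Write the second condition in the usual $\varepsilon$–$\delta$ form, with matrix variables for the derivatives. The whole criterion then has length polynomial in $n$ and uses a bounded number $b$ of membership tests in $S_j$.

We construct formulas $\chi_j(x,\epsilon)$ defining the graphs of the indicator functions of the $S_j$. The formula $\chi_0$ comes from the input. By the criterion above, the graph for $S_{j+1}$ has a prenex description with a quantifier prefix $\mathbf Qz$ and membership tests at tuples of terms $y_1,\dots,y_b$. Replace the test at $y_l$ by $\epsilon_l=1$, and call the resulting quantifier-free part $\mu$. Using the abbreviation device of [11], define $\chi_{j+1}(x,\epsilon)$ to be

$$\mathbf Qz\ \exists\epsilon_1\cdots\exists\epsilon_b\Big[\mu\wedge\forall y\,\forall\eta\Big(\bigvee_{l=1}^b(y=y_l\wedge\eta=\epsilon_l)\ \rightarrow\ \chi_j(y,\eta)\Big)\Big].$$

The second conjunct forces each $\epsilon_l$ to be the correct answer to its test. The formula $\chi_j$ occurs only once, so each step adds only polynomially many symbols. Thus the sentence $\exists x\,\chi_k(x,1)$ is computed in polynomial time, and it is true exactly when $S_k\ne\emptyset$. ∎

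**Remark 5.3** For the algebraic rules $\sigma_1,\sigma_2,\sigma_3$ we have proved hardness only. They depend on Zariski closures of real sets, and we do not know whether the corresponding problems reduce in polynomial time to the first-order theory of the reals.
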